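# Exact Recovery of Independent Multi-Level Task Groups in Multi-Task Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-level task grouping, the parameter matrix of $m$ regression tasks is a sum of $H$ components, each of which partitions the tasks. Han and Zhang (2015) gave error bounds and a recovery guarantee for this model, but their assumption cannot hold when $H\ge2$. We give a polynomial-time estimator that finds $H$, recovers every partition exactly, and estimates every centered component at the rate available when the partitions are known. We assume independent random memberships, groups of comparable size within each level, no level consisting of two nearly equal halves, linearly independent group contrasts, full-rank designs, and Gaussian noise of known variance. With about $K$ groups per level and sufficiently small noise, $HK+H^{3/2}K^{1/2}$ tasks suffice up to logarithmic factors, although there are about $K^H$ possible task types. This number is optimal up to such factors when $H=O(K)$. With polynomially more tasks, the estimator works at a separation that is optimal up to a constant.

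## Introduction

Multi-task learning (MTL) reduces estimation error by pooling related tasks (Caruana 1997). A common approach is to find groups of tasks that share their parameters, and there is now a precise theory for a single grouping (Duan and Wang 2023; Chen and Mukherjee 2026). However, tasks may be related in several ways at once. Han and Zhang (2015) modeled this by a sum of $H$ components, each with its own groups, and proposed the Multi-Level Task Grouping (MeTaG) estimator. Their Theorem 1 bounds the errors of the predictions, the components, and the pairwise differences within each component. Under a separation condition, it also asserts recovery of the groups at every level.

That theorem leaves the multi-level problem open. Its restricted eigenvalue is zero whenever $H\ge2$, and MeTaG itself returns at most one nontrivial level. Results for one grouping do not fill the gap, since $H$ levels of $K$ groups produce $K^H$ clusters and no two observed tasks need share a cluster.

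In this paper, we prove all four conclusions for a new estimator under explicit assumptions. The main ones are that memberships are random and independent, each level is balanced and is not a nearly even two-way split, and the group contrasts are linearly independent. The squared error of a level with $K_h$ groups in dimension $d$ is of order $dK_h$, where the earlier bound is at least of order $dmH^2$. The estimator is given neither $H$ nor the $K_h$; learning $H$ was left as future work by Han and Zhang. For bounded $K_h$ and small noise, it needs $H^{3/2}$ tasks up to logarithms. The guarantees we know for related factorization problems need at least order $H^2$ samples in this regime. We also prove lower bounds on the number of tasks and on the separation.

**Notations:** $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\sigma_k(\cdot)$ is the $k$th singular value. For a linear map on matrices, the operator norm is taken with respect to $\|\cdot\|_F$. We assume $m\ge3$ and write $L=\log m$ and $J=\lceil\log_2m\rceil$.

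## The Multi-Level Model

Task $i$ has a fixed design $X_i\in\mathbb R^{n_i\times d}$ and responses
$$y_i=X_iw_i^*+\epsilon_i,\qquad w_i^*=\sum_{h=1}^H b_{(h,z_{hi})}.\tag{1}$$
The noises $\epsilon_i\sim\mathcal N(0,\sigma^2I)$ are independent of each other and of the labels. The label $z_{hi}\in\{1,\dots,K_h\}$ gives the group of task $i$ at level $h$. We write $g=(h,k)$ for a group and $b_g\in\mathbb R^d$ for its center. A level with one group can be absorbed into another level, so we take $K_h\ge2$.

A constant vector can be moved between levels without changing (1). We therefore estimate the centered component $W_h^*$, whose $i$th column is
$$w^*_{h,i}=b_{(h,z_{hi})}-\frac1m\sum_{j=1}^m b_{(h,z_{hj})}.$$

MeTaG minimizes a square loss of $\sum_hW_h$ plus $\sum_h\lambda_h\Omega(W_h)$. Here $\Omega(W)=\sum_{i<j}\|w_i-w_j\|$ and $\lambda_1>\dots>\lambda_H>0$. The following observation explains why we change both the estimator and the assumption.

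**Proposition 1** *Let $H\ge2$. In every MeTaG solution, the columns of $\hat W_h$ are identical for each $h<H$. Moreover, the restricted eigenvalues $\beta_h$ in Assumption 1 of Han and Zhang (2015) are zero.*

*Proof.* Replace $(\hat W_h,\hat W_H)$ by $(0,\hat W_h+\hat W_H)$. The loss is unchanged, and the penalty falls by at least $(\lambda_h-\lambda_H)\Omega(\hat W_h)$. Hence $\Omega(\hat W_h)=0$.

The number $\beta_h$ is the minimum of a ratio whose numerator is the prediction norm of the sum of the perturbations of all levels. Perturb level $h$ by a generic matrix and another level by its negative. The numerator vanishes and the denominator does not. ∎

## Estimation Procedure

The inputs are the data, $\sigma$, the balance constant $\alpha$ of Assumption 1 below, and a number $\tau>0$ such that
$$\sigma^2(X_i^TX_i)^{-1}\preceq\tau^2I\quad\text{for all }i.\tag{2}$$
The procedure uses a small constant $\delta$ and large constants $C_1,C_2$, all depending only on $\alpha$.

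Let $v_i$ be the least squares estimate for task $i$ plus an independent $\mathcal N(0,\tau^2I-\sigma^2(X_i^TX_i)^{-1})$ vector. Then $v_i-w_i^*\sim\mathcal N(0,\tau^2I)$.

Split the tasks into three folds of nearly equal size. A training fold is cut into batches of $3N$ tasks, where $N=\lfloor m/(C_2L^2)\rfloor$. Disjoint triples in a batch give $N$ *contrasts* $(2v_i-v_j-v_k)/\sqrt6$. Contrasts remove the unknown mean and retain the third moment.

**Algorithm 1** Learning the levels from one fold.

1. Form the $d\times N$ contrast matrix of one batch. Let $U$ hold its left singular vectors with singular values above $\tau(\sqrt d+\sqrt N+L)$.
2. On a new batch, let $\hat C$ be the empirical second moment of the contrasts of $U^Tv_i$, minus $\tau^2I$. Set $s_i=\hat C^{-1/2}U^Tv_i$ and $\hat Q=I$.
3. Perform $J+1$ rounds of the following, stopping early if $\hat Q=0$.
   - Run Algorithm 2. Apply its classifiers to a new batch and discard duplicates among the resulting sets $S$.
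   - In the first $J$ rounds, compute the reduced echelon basis of $\{t:\sum_St_S1_S\text{ is constant on the batch}\}$. Record the support of each basis vector as a level.
   - In round $J+1$, instead put two sets in the same level when they are disjoint. Complete each such level by its complement, if nonempty.
   - For each group of every level recorded so far, compute on this batch the group mean of $s_i$ minus the batch mean. Let $\hat Q$ project onto the orthogonal complement of these vectors.

For Algorithm 2, let $x_1,\dots,x_N$ be the contrasts of the vectors $\hat Qs_i$ in a batch, and put
$$\hat T(u)=\frac{\sqrt6}{N}\sum_{j}\langle u,x_j\rangle x_jx_j^T .$$
For a linear map $\Phi$ on square matrices and a standard Gaussian matrix $G$, define
$$v(\Phi)^2=\max\{\|\mathbb E\,\Phi(G)\Phi(G)^T\|,\ \|\mathbb E\,\Phi(G)^T\Phi(G)\|\}.$$
Thus $v(\Phi)$ is the larger of the operator norms of two rearrangements of the entries of $\Phi$.

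**Algorithm 2** Finding groups in the remaining levels.

1. From two new batches form $\hat T,\hat T'$ and $\hat\Psi(M)=\sum_i\hat T(e_i)M\hat T'(e_i)$, where $(e_i)$ is an orthonormal basis.
2. Let $\tilde\Psi$ solve, within a factor of two, the semidefinite program
$$\min_\Phi\ \|\Phi-\hat\Psi\|+L^{-1/2}v(\Phi).\tag{3}$$
3. Draw $\lceil m^{C_1}\rceil$ independent seeds. For each, draw $G$ and take a uniform unit vector $u$ in the span of the top $J$ left singular vectors of $\tilde\Psi(G)$. Use the whole space if its dimension is below $J$.
4. On a new batch, compute $\hat\mu=u^T\hat T(u)u$ for each seed. Keep the seed if $\hat\mu\ge(\|\tilde\Psi\|/\alpha^5)^{1/2}$, if $\|\hat T(u)u-\hat\mu u\|\le\delta\hat\mu$, and if at most one eigenvalue of $\hat T(u)$ exceeds $\hat\mu/4$.
5. Repeat $\lceil C_1L\rceil$ times, with a new batch each time: replace every kept $u$ by the unit eigenvector for the largest eigenvalue of $\hat T(u)$, signed to agree with $u$.
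6. Each final $u$ is a classifier. From a set of tasks, it selects those whose score $\langle u,\hat Qs_i\rangle$ exceeds the average of the largest and smallest scores.

We train on fold 1 and classify folds 2 and 3. We then train on fold 2 and classify folds 1 and 3. The two sets of groups are matched on fold 3. Finally, we fit (1) by least squares on the original data with the recovered partitions. This gives task estimates $\hat w_i$ and centered components $\hat W_h$. If any step is undefined, the output is arbitrary.

The procedure takes polynomially many real arithmetic operations and eigendecompositions. The degree of the polynomial depends only on $\alpha$.

## Theoretical Analysis

**Assumption 1** *The labels $z_{hi}$ are independent over $h$ and $i$, with $\mathbb P(z_{hi}=k)=p_{(h,k)}$. For a constant $\alpha\ge4$,*
$$\frac1{\alpha K_h}\le p_{(h,k)}\le\frac{\alpha}{K_h},$$
*and at most one group in each level has probability above $1/2-1/\alpha$.*

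When $K_h\ge3$, the last requirement follows from the displayed one after replacing $\alpha$ by $8\alpha^2$. It excludes only a level made of two nearly equal halves.

**Assumption 2** *There is $\Delta>0$ such that $\|\sum_gt_gb_g\|\ge\Delta\|t\|$ whenever the coefficients $t_g$ sum to zero within each level.*

This is a restricted eigenvalue condition that ignores shifts between levels. It imposes no orthogonality and no upper bound on the condition number of the centers. Define
$$r=\sum_h(K_h-1),\qquad K_+=\max_hK_h,\qquad K_-=\min_hK_h,$$
$$\kappa=K_+/K_-,\qquad \rho=K_+\tau^2/\Delta^2,\qquad \nu=1+\rho .$$
Assumption 2 implies $d\ge r$.

**Theorem 1** *Suppose (2) and Assumptions 1 and 2 hold. There are constants $C_0,C$, depending only on $\alpha$, such that if*
$$\Delta^2\ge C_0\kappa\tau^2L,\qquad m\ge C_0L^8\Big(\kappa^2\nu^2r+\frac{\nu^3r^{3/2}}{K_-}+\rho^2d\Big),\tag{4}$$
*then the following holds with probability at least $1-1/m$. The procedure returns exactly the $H$ true partitions, up to their order, and for every $h$,*
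$$\sum_i\|X_i(\hat w_i-w_i^*)\|^2\le C\sigma^2(dr+L),\tag{5}$$
$$\|\hat W_h-W_h^*\|_F^2\le C\tau^2(dK_h+L),\tag{6}$$
$$\max_{i,j}\|(\hat w_{h,i}-\hat w_{h,j})-(w^*_{h,i}-w^*_{h,j})\|^2\le C\tau^2K_h(d+L)/m.\tag{7}$$

**Theorem 2** *Let every level have $K\ge3$ equally likely groups, with independent labels, and let $d\ge r$.*

*(a) Suppose $H\ge2$ and $4K\le m\le r/20$. For every $\Delta$ and every estimator, even one given all $w_i^*$, there are centers satisfying Assumption 2 for which exact recovery has probability below $1/2$.*

*(b) Suppose (2) holds with equality, $m\ge KL^2$ and $\Delta^2\le\tau^2L$. There are centers satisfying Assumption 2 for which the probability of exact recovery by any estimator tends to zero as $m\to\infty$.*

Both theorems are proved in the Appendix.

**Remark 1** Bounds (5)–(7) replace bounds (15)–(17) of Han and Zhang. Even if Proposition 1 is set aside, their bounds show no gain from grouping. Their design columns have unit norm, so perturbing one entry shows that their constants satisfy $\theta_h/\beta_h\ge\sqrt{mn}$. With their choice of $\lambda_h$, both their prediction bound and the square of their component bound are then at least $4\sigma^2dmH^2$. In contrast, (5)–(7) are the bounds for least squares with the true partitions. For orthonormal designs one can take $\tau=\sigma$.

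**Remark 2** Suppose all $K_h$ are of order $K$. If $\rho=O(1)$ and $\rho^2d=O(r)$, the second condition in (4) becomes
$$m\gtrsim(HK+H^{3/2}K^{1/2})\log^8m.$$
For $H=O(K)$ this is optimal up to logarithms, by Theorem 2(a) and because $K$ tasks are needed just to represent every group. Also, $\Delta^2\ge C\tau^2\log m$ suffices once $m$ exceeds a polynomial in $H$, $K$ and $d$. Theorem 2(b) shows that this separation is optimal up to the constant.

## Related Work

Duan and Wang (2023) and Chen and Mukherjee (2026) analyze MTL with one latent partition. Li and Li (2026) obtain minimax rates for coordinatewise pairwise fusion. These works do not separate additive levels.

The vectors $v_i$ follow a factorial mixture (Ghahramani 1995). Subakan et al. (2015) learn such mixtures assuming incoherent centers and a shared component. The model is also a factorization of rank about $r$ with binary, $H$-sparse coefficients. In the regime of Remark 2, our sample size is $r+H\sqrt r$ up to logarithms. The closest guarantees we know are listed below. They concern other coefficient distributions, so only their orders can be compared.

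- For noiseless binary factorization, Slawski, Hein, and Lutsik (2013) use time exponential in $r$. The polynomial-time method of Kueng and Tropp (2019) needs order $r^2$ samples; see Luh (2026) for the exact threshold for random signs.
- Noiseless dictionary learning is possible from order $r\log r$ samples when $H=O(\sqrt r)$ (Spielman, Wang, and Wright 2012; Błasiok and Nelson 2016). For denser coefficients, Zhai et al. (2020) use order $rH\log r$ samples.
- Independent component analysis by fourth moments uses order $r^2$ samples (Auddy and Yuan 2023).
- Mao and Wein (2021) recover one planted vector of density $1/K$ in an $r$-dimensional subspace from about $r+H^2$ samples. Our bound is smaller when $H\gg K$. Their low-degree lower bound concerns symmetric entries, whose third moments vanish.

Several of our tools are borrowed. The operator $\sum_iT(e_i)\otimes T(e_i)$ is used for tensor PCA by Hopkins, Shi, and Steurer (2015). The exponent $3/2$ is familiar from that single-spike problem; see also Dudeja and Hsu (2022). Rounding by a Gaussian contraction, controlled through rectangular unfoldings, comes from Ma, Shi, and Steurer (2016) and Schramm and Steurer (2017), and program (3) is a convex variant of their truncation step. Anderson, Goyal, and Rademacher (2013) identify the vertices of a simplex as local maxima of a third moment. Whitening and deflation are standard (Anandkumar et al. 2014).

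## Conclusion and Future Work

Under Assumptions 1 and 2 and conditions (2) and (4), the number of levels and all task groups can be learned in polynomial time, with the estimation error attainable when the groups are known. The analysis does not cover nested or otherwise dependent levels, evenly split two-group levels, or $d<r$. We have not shown that the term $r^{3/2}/K_-$ or the powers of $\kappa$ and $\nu$ are necessary.

## Appendix: Proofs

The constants are chosen in the order $\delta,C_1,C_2,C_0$. The letters $C,c$ denote positive constants that depend on $\alpha$ but not on these choices. The symbol $\lesssim$ allows dependence on all of them except $C_0$. We write $o(1)$ for a quantity that tends to zero uniformly as $C_0\to\infty$; note that $m\ge C_0$.

"With high probability" (w.h.p.) means outside an event of probability $m^{-a}$, where the constant $a$ can be as large as needed at the cost of the constants in $\lesssim$. We use polynomially many such events. Each batch is analyzed conditionally on the earlier ones.

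Put $\varepsilon=\nu L\sqrt{r/N}$. Condition (4) gives
$$\varepsilon\kappa L^2=o(1),\quad \varepsilon^2L^3\nu\sqrt r=o(K_-),\quad \rho^2dL^2=o(N),\quad\rho=o(K_-/L).\tag{8}$$
In particular $\nu\le K_-$. We use three standard facts, the first from Davidson and Szarek (2001) and the others from Tropp (2012).

- **(F1)** For a standard Gaussian $a\times b$ matrix $G$, with probability at least $1-2e^{-t^2/2}$, all unit $u$ satisfy $\sqrt a-\sqrt b-t\le\|Gu\|\le\sqrt a+\sqrt b+t$.
- **(F2)** Let $Z$ be a random symmetric $k\times k$ matrix with $\|Z\|\le R$ and $\|\mathbb EZ^2\|\le V$. With probability at least $1-2ke^{-t}$, the mean of $N$ independent copies is within $C(\sqrt{Vt/N}+Rt/N)$ of $\mathbb EZ$.
- **(F3)** For a linear map $\Phi$ on $r\times r$ matrices, $\mathbb P(\|\Phi(G)\|>t\,v(\Phi))\le2re^{-t^2/2}$.

### Additive functions

Let $z=(z_1,\dots,z_H)$ be the labels of one task. Let $\mathcal F$ be the space of functions $u(z)=\sum_hu_h(z_h)$ with $\mathbb Eu_h=0$, with inner product $\mathbb E[uu']$. It has dimension $r$, and different levels are orthogonal.

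For $g=(h,k)$ put
$$u[g]=u_h(k),\qquad |u|_\infty=\max_g|u[g]|,\qquad c_g=1_g/p_g-1,\qquad a_g=c_g/\|c_g\|.$$
Then
$$\langle u,c_g\rangle=u[g],\qquad\|c_g\|^2\le\alpha K_h,\qquad\sum_gp_gc_gc_g^T=I.\tag{9}$$
The random vector $\xi=\sum_hc_{(h,z_h)}$ satisfies $\langle u,\xi\rangle=u(z)$. Hence $\mathbb E\xi=0$ and $\mathbb E\xi\xi^T=I$. Also $\|\xi\|^2\le2\alpha r$.

We have $w_i^*=\mathbb Ew_i^*+A\xi_i$, where $Au=\sum_gp_gu[g]b_g$. Assumption 2 gives
$$\sigma_r(A)^2\ge\Delta^2\min_gp_g\ge\tau^2/(\alpha\rho).$$

### Projection and whitening

**Lemma 1** *W.h.p. $U$ has $r$ columns and $\tau^2/\sigma_r(U^TA)^2\lesssim\rho+\rho^2d/N$.*

*Proof.* Scale so that $\tau=1$. The contrast matrix is $Y=A\Xi+G$, with $G$ standard Gaussian. By (F2), w.h.p. $\Xi\Xi^T\succeq NI/2$. Condition on $\Xi$ and rotate both sides so that $A\Xi$ is supported on the leading $r\times r$ block. Its $r$th singular value is at least $\omega$, where $\omega^2=N/(2\alpha\rho)$.

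Put $E=L\sqrt{Nd}$ and $\theta=\sqrt d+\sqrt N+L$. By (8), $E=o(\omega^2)$. Each of $r$, $\min(d,N)$ and $L^2$ is at most $E$, so $\theta^2\le\max(d,N)+CE$. By (F1), w.h.p. $\sigma_{r+1}(Y)\le\|G\|\le\theta$, and the leading block of $Y$ has smallest singular value at least $\omega/2$.

Let $Y_1$ be the first $r$ rows of $Y$ and $Y_2$ the rest. If $d\ge N$, (F1) gives $Y_2^TY_2\succeq(d-CE)I$. Since $Y^TY=Y_1^TY_1+Y_2^TY_2$,
$$s^2:=\sigma_r(Y)^2\ge\theta^2+\omega^2/8 .$$
If $d<N$, the same argument applies to $Y^T$. Thus $U$ has $r$ columns.

Write $YV=US$ and $Y^TU=VS$ for the top $r$ singular triples, and split $U$ into row blocks $U_1,U_2$. Then $\sigma_r(U^TA)\ge\sigma_r(U_1)\sigma_r(A)$ and $\sigma_r(U_1)^2=1-\|U_2\|^2$.

If $d\ge N$, the identity $U_2=Y_2VS^{-1}$ gives $\|U_2\|\le\theta/s$. Hence $\sigma_r(U_1)^{-2}\le1+8\theta^2/\omega^2\le1+C\rho d/N$.

If $d<N$, let $P$ project onto the row space of $Y_1$. It is independent of $Y_2$, so w.h.p. $\|Y_2P\|\le2\sqrt d+L$. We have
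$$U_2S^2=Y_2PY_1^TU_1+Y_2Y_2^TU_2,\qquad Y_1^TU_1=VS-Y_2^TU_2.$$
The second identity gives $\|Y_1^TU_1S^{-2}\|\le2/s$. Since $s/(s^2-\theta^2)$ decreases in $s$, the first gives
$$\|U_2\|\le\frac{2s\|Y_2P\|}{s^2-\theta^2}\le\frac{C(\sqrt N+\omega)(\sqrt d+L)}{\omega^2}=o(1).$$
The claim follows in both cases. ∎

For every later task, $U^Tv_i$ equals $U^TA(\xi_i+\zeta_i)$ plus a fixed vector. Here $\zeta_i\sim\mathcal N(0,\Gamma)$ is independent of $\xi_i$. By Lemma 1 and (8),
$$\|\Gamma\|\lesssim\nu,\qquad\|\Gamma\|=o(K_-/L).\tag{10}$$

From now on, $x$ denotes a contrast of the vectors $\xi_i+\zeta_i$, and $\hat{\mathbb E}$ denotes a batch average. We have
$$\mathbb Exx^T=I+\Gamma,\qquad \sqrt6\,\mathbb Ex^{\otimes3}=\mathbb E\xi^{\otimes3}=\sum_gp_gc_g^{\otimes3}.$$
The last equality holds because the levels are independent and centered. For fixed $u$, Bernstein's inequality over the levels and Gaussian tail bounds give, w.h.p.,
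$$\|x\|^2\lesssim\nu rL,\qquad|\langle u,x\rangle|\lesssim L(|u|_\infty+\sqrt\nu\|u\|)\lesssim L\sqrt{K_+}\|u\|.\tag{11}$$
The same bounds hold for $\xi+\zeta$.

**Lemma 2** *Let $B(x)$ be a symmetric matrix of order at most $r$, with $\|B(x)\|\le m^5(1+\|x\|)$. If $b\ge1$ and w.h.p. $\|B(x)\|\lesssim b$, then w.h.p.*
$$\|(\hat{\mathbb E}-\mathbb E)[xx^T\otimes B(x)]\|\lesssim\varepsilon b.$$

*Proof.* Restrict each summand to the event on which $\|x\|^2\lesssim\nu rL$ and $\|B(x)\|\lesssim b$. W.h.p. no summand changes. By Cauchy–Schwarz, the mean changes by at most $1/m$. The restricted summand has norm $\lesssim\nu rLb$ and second moment of norm $\lesssim\nu^2rLb^2$. Apply (F2). ∎

The same proof with $B=1$ applies to the stacked vector $(1,\xi,\zeta)$. Thus w.h.p. the empirical covariance of $(\xi,\zeta)$ has error $\lesssim\varepsilon$ on each later batch and each other fold. It also applies to $(1,\xi)$ on all $m$ tasks.

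In particular, the empirical covariance of $\xi$ is positive definite on each of these sets. Consequently:

**(R)** A combination $\sum_gt_g1_g$ is constant on such a set if and only if $t$ is constant within each level. In particular, the groups have distinct, nonempty traces on the set.

Let $D_0=\hat C^{-1/2}U^TA$. Then $D_0^TD_0=(\hat{\mathbb E}xx^T-\Gamma)^{-1}$. Identify $\mathbb R^r$ with $\mathcal F$ through the isometry in the polar decomposition of $D_0$. By Lemma 2,
$$s_i=D_0(\xi_i+\zeta_i)+\text{const},\qquad\|D_0-I\|\lesssim\varepsilon .$$

### Analysis of one round

Suppose that the levels recorded so far are true levels and that some levels remain. Let $Q$ project onto the remaining levels, and suppose $\|\hat Q-Q\|\lesssim\varepsilon$. Algorithm 2 then sees contrasts $Dx$, where $D=\hat QD_0$ and $\|D-Q\|\lesssim\varepsilon$.

Let $K$ be the largest remaining $K_h$. Define
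$$T(u)=\sum_{g\text{ remaining}}p_gu[g]c_gc_g^T,\qquad\Psi(M)=\sum_iT(e_i)MT(e_i).$$
On a remaining level $h$, the operator $T(u)$ multiplies by $u_h$ and then centers. On the other levels it is zero. Hence $T(u)u'=T(u')u$ and $\|T(u)\|\le\sqrt{\alpha K}\|u\|$.

For a remaining group with $p=p_g$, the operator $T(a_g)$ has eigenvector $a_g$ with eigenvalue
$$\mu_g=\frac{1-2p}{\sqrt{p(1-p)}}.$$
It acts as $-p/\sqrt{p(1-p)}$ on functions in the same level that vanish on $g$, and as zero on other levels.

Call a remaining group a *target* if $p_g\le1/2-1/\alpha$ and its level has $K_h\ge K/(2\alpha)$. Targets exist, and each satisfies $\mu_g^2\ge2K/\alpha^4$.

**Lemma 3** *We have $\Psi(aa^T)=T(a)^2$ for all $a$. Moreover, $2K/\alpha^4\le\|\Psi\|\le\alpha K$ and $v(\Psi)\le\alpha K$.*

*Proof.* The identity follows from $T(e_i)a=T(a)e_i$. Applied to a target, it gives the lower bound. Next,
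$$\Psi=\sum_{g,g'}p_gp_{g'}\langle Qc_g,Qc_{g'}\rangle\,c_gc_g^T\otimes c_{g'}c_{g'}^T.\tag{12}$$
The inner products have absolute value at most $\alpha K$. Without them, the summands are positive semidefinite and add up to the identity, by (9). This gives the upper bound.

Within one level, $\langle c_g,c_{g'}\rangle=1_{g=g'}/p_g-1$. Expanding and using $\mathbb Eu_h=0$,
$$u^T\sum_iT(e_i)^2u=\|T(u)\|_F^2=\sum_{g\text{ remaining}}(1-2p_g)u[g]^2\le\alpha K\|u\|^2.$$
Choose $(e_i)$ to diagonalize this quadratic form. Both matrices in the definition of $v(\Psi)$ then equal $\sum_i\|T(e_i)\|_F^2T(e_i)^2\preceq(\alpha K)^2I$. ∎

**Lemma 4** *For a unit vector $u$ independent of the batch, w.h.p. $\|\hat T(u)-T(u)\|\lesssim\varepsilon L\sqrt{K_+}=o(\sqrt K)$. Also, w.h.p. $\|\tilde\Psi-\Psi\|=o(K)$ and $v(\tilde\Psi)\le3\alpha K$.*

*Proof.* For the first claim, apply Lemma 2 with $B(x)=\langle D^Tu,x\rangle$ and use (11). Replacing $D$ by $Q$ in the expectation costs $\lesssim\varepsilon\sqrt{K_+}$.

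For the second, let primes refer to the second batch and put
$$\hat B(x)=\hat{\mathbb E}'[\langle Dx,Dx'\rangle x'x'^T],\qquad B(x)=\mathbb E'[\langle Dx,Dx'\rangle x'x'^T].$$
Apart from a factor $6$ and conjugation by $D\otimes D$, the difference $\hat\Psi-\mathbb E\hat\Psi$ is
$$(\hat{\mathbb E}-\mathbb E)[xx^T\otimes\hat B(x)]+(\hat{\mathbb E}'-\mathbb E')[B(x')\otimes x'x'^T].\tag{13}$$
In the first term the second batch is held fixed.

Let $f=D^TDx$. Applying (11) to each $D^TDc_g$ gives, w.h.p., $|f|_\infty\lesssim LK_+$. Also $\|f\|\lesssim\sqrt{\nu rL}$. Hence $\|B(x)\|\le|f|_\infty\lesssim LK_+$.

Given such an $x$, (11) shows that w.h.p. $|\langle f,x'\rangle|\lesssim L^2(K_++\nu\sqrt r)$. Lemma 2 on the second batch, together with $\varepsilon L\le1$, yields
$$\|\hat B(x)\|\lesssim LK_++\varepsilon L^2\nu\sqrt r$$
w.h.p. jointly over $x$ and that batch. By Fubini's theorem and Markov's inequality, w.h.p. the second batch is such that this bound holds w.h.p. over $x$. The crude bound required in Lemma 2 follows from (11) on the second batch.

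Lemma 2 now applies to both terms of (13). With (8), it gives
$$\|\hat\Psi-\mathbb E\hat\Psi\|\lesssim\varepsilon LK_++\varepsilon^2L^2\nu\sqrt r=o(K/L).$$

The map $\mathbb E\hat\Psi$ is (12) with $D$ in place of $Q$, conjugated by $D\otimes D$. Each inner product changes by $\lesssim\varepsilon K_+$, and conjugation by $Q\otimes Q$ fixes $\Psi$. The argument after (12) therefore gives $\|\mathbb E\hat\Psi-\Psi\|\lesssim\varepsilon K_+=o(K/L)$.

By Lemma 3, the objective (3) at $\Psi$ is at most $1.5\alpha K/\sqrt L$. Its value at $\tilde\Psi$ is at most twice this, which proves both bounds. ∎

**Lemma 5** *W.h.p., for every target $g$, some seed is within $C\delta^2$ of $a_g$ and is kept.*

*Proof.* Put $a=a_g$. Write $G=\gamma aa^T+G^\perp$, where $\gamma\sim\mathcal N(0,1)$ is independent of $G^\perp$. By (F3) and Lemma 4, $\|\tilde\Psi(G^\perp)\|\le CK\sqrt L$ with probability at least $1/2$. Independently, $\gamma\ge\sqrt L/\delta^2$ with probability at least $m^{-1/\delta^4}$. On these events, $Y=\tilde\Psi(G)/\gamma$ satisfies
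$$\|Y-T(a)^2\|\le C\delta^2K.$$

Since $\|T(a)^2\|_F\le\|\Psi\|\le\alpha K$, we get $\sigma_{J+1}(Y)\le\alpha K/\sqrt J+C\delta^2K\le C\delta^2K$. Let $P$ project onto the space from which the seed is drawn. Then
$$\mu_g^2\|(I-P)a\|=\|(I-P)T(a)^2a\|\le C\delta^2K.$$
Thus $a$ is within $C\delta^2$ of a unit vector in that space.

The unit sphere of that space is covered by $(3/\delta^2)^J$ caps of radius $\delta^2$. Altogether, one seed lands within $C\delta^2$ of $a$ with probability at least $\frac12m^{-1/\delta^4}(\delta^2/3)^J$. For large $C_1$, w.h.p. some seed does so.

For such a seed, Lemma 4 gives $\|\hat T(u)-T(a)\|\le C\delta^2\mu_g$. The eigenvalues of $T(a)$ other than $\mu_g$ are nonpositive, and $\mu_g^2\ge2\|\Psi\|/\alpha^5$. All three tests therefore hold when $\delta$ is small. ∎

**Lemma 6** *W.h.p., every kept seed is within $C\delta$ of $a_g$ for some remaining group $g$ with $\mu_g\ge c\sqrt K$.*

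*Proof.* Let $u$ be kept and write $\mu=\hat\mu$. By the tests and Lemmas 3 and 4, $\mu\ge c\sqrt K$ and $\|T(u)u-\mu u\|\le2\delta\mu$. Moreover, at most one eigenvalue of $T(u)$ exceeds $\mu/3$. Since $T(u)u$ lies in the range of $Q$, we have $\|(I-Q)u\|\le2\delta$.

On a remaining level, the residual $T(u)u-\mu u$ is the function
$$R_h=u_h^2-\mu u_h-\|u_h\|^2.$$
The polynomial $t^2-\mu t-\|u_h\|^2$ has two real roots, at distance $t_h\ge\mu$ from each other. Round each value of $u_h$ to the nearer root. Pointwise, this changes it by at most $2|R_h|/\mu$. Center the rounded function to obtain $f_h$, and put $f=\sum_hf_h$. Centering does not increase the error, so $\|u-f\|\le6\delta$.

It follows that $\|T(f)f-\mu f\|\le C\delta\mu$, and that at most one eigenvalue of $T(f)$ exceeds $\mu/2$.

Every nonzero $f_h$ has the form $t_h(1_S-q)$, where $S$ is a union of groups in level $h$ with probability $q\in(0,1)$. Both $q$ and $1-q$ are at least $1/(\alpha K)$, so $\|f_h\|^2\ge\mu^2/(2\alpha K)\ge c$. Also $T(f)f_h=t_h(1-2q)f_h$. The residual bound therefore forces
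$$|t_h(1-2q)-\mu|\le C\delta\mu.$$
Each nonzero $f_h$ thus supplies an eigenvalue above $\mu/2$. Hence exactly one $f_h$ is nonzero.

Suppose its set $S$ contains two groups. Then there is a nonzero centered function in level $h$ supported on $S$. It is orthogonal to $f_h$ and has eigenvalue $t_h(1-q)>\mu/2$, a contradiction.

So $f$ is a positive multiple of some $a_g$, and $\|u-a_g\|\le C\delta$. Finally, $\mu_g=a_g^TT(a_g)a_g\ge\mu-C\delta\sqrt K\ge\mu/2$. ∎

**Lemma 7** *W.h.p., the classifier obtained from a kept seed selects exactly the group $g$ of Lemma 6, on every later batch and on the other two folds.*

*Proof.* Put $a=a_g$, $p=p_g$ and $\varphi=u-a$. Let $\eta\sqrt K$ be the first bound in Lemma 4, so that $\eta$ is of order $\varepsilon L\sqrt{K_+/K}$. Let $u'$ be the next iterate and $P=I-aa^T$.

The top eigenvalue of $T(a)$ has a gap of at least $\mu_g\ge c\sqrt K$. By the Weyl and Davis–Kahan inequalities, the top eigenvalue of $\hat T(u)$ is within $C\sqrt K(\|\varphi\|+\eta)$ of $\mu_g$, and $\|u'-a\|\le C(\|\varphi\|+\eta)$. Project the eigenvalue equation by $P$ and use $T(\varphi)a=T(a)\varphi$. This gives
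$$\|(\mu_gI-T(a))Pu'-T(a)P\varphi\|\le C\sqrt K(\|\varphi\|^2+\eta).$$

On $a^\perp$, the operator $(\mu_gI-T(a))^{-1}T(a)$ has norm at most $p/(1-p)$. This is at most $1-c$, because $\mu_g\ge c$. Since $\|u'-a\|\le\|Pu'\|+\|Pu'\|^2$,
$$\|u'-a\|\le(1-c)\|\varphi\|+C\|\varphi\|^2+C\eta.$$
For small $\delta$ and large $C_1$, the final iterate therefore satisfies $\|u-a\|\le C\eta$.

Up to a constant, the score of a new task is
$$a(z)+\langle a,\zeta\rangle+\langle D^Tu-a,\xi+\zeta\rangle.$$
By (10), w.h.p. the second term is $o(\sqrt K)$. By (11) and (8), the third has absolute value $\lesssim\eta L\sqrt{K_+}\lesssim\varepsilon\kappa L^2\sqrt K=o(\sqrt K)$. The first term takes two values, with gap $1/\sqrt{p(1-p)}\ge c\sqrt K$. Both values occur, by (R), so the threshold selects exactly $g$. ∎

### Proof of Theorem 1

**Recovery.** Distinct vectors $a_g$ have nonpositive inner products. Hence Lemmas 5–7 show that a round returns only true remaining groups, and that these include every target. By (R), each of the first $J$ rounds records exactly those levels all of whose groups it found.

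We next check the hypothesis on $\hat Q$ for the following round. Let $Q$ now denote the updated true projector. The differences of means in Algorithm 1 span the range of the empirical cross-covariance of $s_i$ and $(I-Q)\xi_i$. On the range of $I-Q$, this map differs from the inclusion map by $\lesssim\varepsilon$. Hence $\|\hat Q-Q\|\lesssim\varepsilon$. The error does not accumulate, because $\hat Q$ is recomputed from the $s_i$ in each round. In particular, $\hat Q=0$ exactly when no level remains.

If $K_h\ge4\alpha$, every group in level $h$ has probability at most $1/4\le1/2-1/\alpha$. Each of the first $J$ rounds therefore records every remaining level with $K_h\ge\max(K/2,4\alpha)$. Since $K_+\le m$, either no level remains after $J$ rounds, or $K<4\alpha$.

In the latter case, all groups but at most one in each remaining level are targets in the last round. Two groups from different remaining levels intersect with probability at least $c$, so w.h.p. they intersect in the batch. Disjointness then identifies the levels, and the complement supplies any missing group.

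Both runs thus classify their two test folds correctly. By (R), the matching on fold 3 is correct. This proves exact recovery.

**Estimation.** On the event of exact recovery, the output equals the least squares estimator based on the true labels. We analyze that estimator conditionally on the labels. W.h.p. the empirical covariance of $\xi_1,\dots,\xi_m$ lies between $I/2$ and $3I/2$.

Parametrize the fit as $w_i=w_0+B(\xi_i-\bar\xi)$, where the true value of $B$ is $A$. Its $h$th centered component has columns $B\Pi_h(\xi_i-\bar\xi)$, with $\Pi_h$ the projector onto level $h$. By (2),
$$\sigma^{-2}\sum_i\|X_i(w_0+B(\xi_i-\bar\xi))\|^2\ge\frac{m}{2\tau^2}\big(\|w_0\|^2+\|B\|_F^2\big).$$
So $\hat B-A$ is centered Gaussian with covariance at most $(2\tau^2/m)I$. The prediction error is $\sigma^2$ times a $\chi^2$ variable with $d(r+1)$ degrees of freedom.

Moreover, $\|\hat W_h-W_h^*\|_F^2\le\frac{3m}2\|(\hat B-A)\Pi_h\|_F^2$, and the matrix on the right has $d(K_h-1)$ coordinates. The error of a pairwise difference is $(\hat B-A)(c_g-c_{g'})\in\mathbb R^d$, where $\|c_g-c_{g'}\|^2\le4\alpha K_h$.

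A centered Gaussian vector in $\mathbb R^k$ with covariance at most $I$ has squared norm $\lesssim k+L$ w.h.p. This gives (5)–(7). A union bound over all the events used completes the proof. ∎

### Proof of Theorem 2

**(a)** Let $\xi_i'$ be the part of $\xi_i$ in the first $H-1$ levels. It is isotropic, and $\|\xi'_i\|^2=(H-1)(K-1)\ge r/2$. The projection of $\xi_1'$ on the span of $\xi'_2,\dots,\xi'_m$ has expected squared norm at most $m$. So $\xi_1'$ lies in that span with probability at most $2m/r\le0.1$. Otherwise, some combination of the group indicators of these levels equals $1$ on task 1 and $0$ on all other tasks.

Draw all centers independently, from $\mathcal N(0,s^4I)$ in the first $H-1$ levels and from $\mathcal N(0,s^2I)$ in level $H$. Since $d\ge r$, Assumption 2 holds with probability tending to one as $s\to\infty$.

Reveal the centers of level $H$ and every label except $z_{H1}$. For each value of that label, $(w_1^*,\dots,w_m^*)$ is Gaussian. Changing the label shifts only $w_1^*$, by $O_P(s)$. When the combination above exists, this shift has Mahalanobis length $O_P(1/s)$. The label can then be guessed with probability at most $1/K$ in the limit.

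Exact recovery determines $z_{H1}$ from the revealed labels unless task 1 is alone in its group. That event has probability at most $e^{-(m-1)/K}<0.05$. The limiting average success probability is thus at most $0.1+0.05+1/3<1/2$. Some admissible choice of centers therefore has success probability below $1/2$.

**(b)** Let the centers of each level form a regular simplex with edge length $\sqrt2\Delta$, with different levels in orthogonal subspaces. Assumption 2 holds. Reveal the centers, all labels in levels $2,\dots,H$, and the first-level labels of $\lfloor m/2\rfloor$ tasks.

With probability tending to one, every first-level group occurs among the revealed tasks. Exact recovery then determines all remaining labels. These are independent classification problems with noise $\mathcal N(0,\tau^2I)$. For large $m$, each has Bayes error at least
$$\mathbb P\big(\mathcal N(0,1)>\Delta/(\sqrt2\tau)\big)\ge m^{-1/2}.$$
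All are solved correctly with probability at most $(1-m^{-1/2})^{m/2}$, which tends to zero. ∎
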